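# A Short Precision Proof for Sparse Octagons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourdan showed that the Octagon abstract domain can work on weakly closed difference bound matrices, which may be sparse, with no loss of precision. We give a short, self-contained proof of his theorems on comparison, forgetting, join, assuming an octagonal constraint, and integer tightening. We read a matrix as a system of upper bounds on sums, in which a variable and its opposite are independent unknowns. If the matrix is weakly closed, raising each unknown of a solution once, as far as possible, produces a point of the octagon. This one lemma replaces the separate proofs of canonicity, strong closure and tight closure.

## 1 Introduction

A static analyzer based on the Octagon abstract domain [10, 11] describes program states by inequalities $\pm x\pm y\le c$, stored in a *difference bound matrix*. The classical operations reach their best precision on *strongly closed* matrices, in which every implied bound is explicit. Such a matrix relates any two bounded variables, even when the program does not, and so it is usually dense.

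Jourdan [7] avoids this cost by keeping matrices only *weakly closed*. His main result is that this loses nothing: comparison remains exact, the other operations preserve weak closedness unless they detect emptiness, and their results describe the same octagons as the classical ones. It consists of Theorems 3.2, 3.5, 3.8, 3.11 and 3.15 of [7], whose proofs are in his thesis [8]. Further fast implementations of octagons are developed by Gange et al. [5].

The theory behind this result is usually built in layers. Miné proves that strongly closed matrices are best abstractions [10]. Bagnara et al. show that one strengthening step makes a closed coherent matrix strongly closed [2]. For the integers, their proof in [1] uses path decompositions, a minimal counterexample, and a lemma of Lahiri and Musuvathi [9] on negative cycles. Chawdhary et al. [3] simplify these closure proofs and treat the incremental algorithms, with a case analysis for each kind of closure. Schwarz and Seidl [12] obtain short proofs for their own closure algorithms from a theory of 2-projective domains. The sparse setting adds another layer, the equivalence of two definitions of weak closedness.

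In this paper, we replace these layers with one lemma. The usual approach relaxes an octagon to a system of *differences*, which leads to shortest paths. We relax it to a system of *sums*. A partial solution of this system is trivial to complete: the missing unknowns can be made very negative. Weak closedness then implies, by adding two equalities, that every maximal solution is a point of the octagon. The argument applies directly to weakly closed matrices, and is the same over the reals and, when the bounds on variables are integers, over the integers. What remains is the distributive law for the join and two short computations for assuming and tightening. We use no paths, no induction and no outside theorem.

The operators and the five theorems are Jourdan's. We prove all their clauses, but do not treat widening, for which [7] states no theorem. Pushing a solution until every unknown occurs in an equality is a familiar device from tight spans of metric spaces [4, 6]. Our lemma is also a numerical analogue of the greedy construction of a model for a 2-CNF formula closed under resolution. We have not seen it used for octagons. We did not have the full texts of [5, 8, 12], so our comparison of proofs is chiefly with [1, 3], and the elementary computations of §3 may overlap with those of [8].

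In §2 we fix the definitions and prove the lemma. The five operations are treated in §3, and §4 concludes.

## 2 Definitions

Let $\mathbb V$ be a finite set of *signed variables*, with an involution $u\mapsto\bar u$ that has no fixed point. An *environment* is a function $\mathbb V\to\mathbb R$. An environment $\rho$ is *regular* if $\rho(\bar u)=-\rho(u)$ for all $u$. A *difference bound matrix* (DBM) is a matrix $(B_{uv})_{u,v\in\mathbb V}$ over $\mathbb R\cup\{+\infty\}$. Matrices and environments are ordered pointwise, and $\wedge$ and $\vee$ denote minimum and maximum.

For a DBM $B$ and a non-empty set $X$ of regular environments, put

$$\gamma(B)=\{\rho\text{ regular}\mid\forall u,v,\ \rho(u)-\rho(v)\le B_{uv}\},\qquad
\alpha(X)_{uv}=\sup_{\rho\in X}\big(\rho(u)-\rho(v)\big).$$

Thus $X\subseteq\gamma(B)$ if and only if $\alpha(X)\le B$. The set of integer-valued elements of $\gamma(B)$ is written $\gamma^{\mathbb Z}(B)$.

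The cells $(u,\bar u)$ are called *unary*. They say that $\rho(u)\le b_u$, where

$$b_u=B_{u\bar u}/2 .$$

We use the same lower-case convention for other matrices: $a_u=A_{u\bar u}/2$, and so on. We call $B$ *integral* if all the $B_{uv}$ and all the $b_u$ lie in $\mathbb Z\cup\{+\infty\}$.

### 2.1 Strong and Weak Closedness

**Definition 2.1 (Strengthening).** Put $B^{1/2}_{uv}=b_u+b_{\bar v}$ and $\mathcal S(B)=B\wedge B^{1/2}$.

The operator $\mathcal S$ is monotone and satisfies $\gamma(\mathcal S(B))=\gamma(B)$. It leaves the unary cells unchanged, so it is idempotent.

**Definition 2.2 (Closedness).** A DBM $B$ is:

- *coherent* if $B_{uv}=B_{\bar v\bar u}$ for all $u,v$;
- *closed* if its diagonal is zero and $B_{uw}\le B_{uv}+B_{vw}$ for all $u,v,w$;
- *strongly closed* if it is closed and coherent, and $\mathcal S(B)=B$;
- *weakly closed* if its diagonal is zero, $\mathcal S(B)$ is coherent, and
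$$\mathcal S(B)_{uw}\le B_{uv}+B_{vw}\qquad\text{for all }u,v,w.\tag{1}$$

A weakly closed DBM need not be coherent itself. A closed coherent DBM is clearly weakly closed.

Every $\alpha(X)$ is strongly closed. Indeed, its diagonal is zero, and it is coherent by regularity. The two required inequalities hold because the supremum of a sum is at most the sum of the suprema, and $\alpha(X)_{u\bar u}/2=\sup_{\rho\in X}\rho(u)$.

### 2.2 Lower Environments

For regular $\rho$, the difference $\rho(u)-\rho(v)$ equals the sum $\rho(u)+\rho(\bar v)$. We keep the second form and drop regularity.

**Definition 2.3 (Lower environments).** The set of *lower environments* of $B$ is

$$\gamma_{low}(B)=\{\lambda:\mathbb V\to\mathbb R\mid\forall u,v,\ \lambda(u)+\lambda(\bar v)\le B_{uv}\}.$$

The regular elements of $\gamma_{low}(B)$ are exactly the elements of $\gamma(B)$. The unary cells give $\lambda(u)\le b_u$, so $\gamma_{low}(B)=\gamma_{low}(\mathcal S(B))$.

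Suppose that $\lambda$ is defined only on a subset $U\subseteq\mathbb V$, and satisfies the constraints with $u,\bar v\in U$. Giving a sufficiently negative integer value to all other signed variables extends $\lambda$ to a lower environment. We call this *padding*.

**Lemma 2.4 (Raising).** *Let $B$ be weakly closed and $\lambda\in\gamma_{low}(B)$. There is $\rho\in\gamma(B)$ with $\rho\ge\lambda$. If $B$ is integral and $\lambda$ is integer-valued, $\rho$ can be chosen integer-valued.*

*Proof.* Let $M=\mathcal S(B)$. The unknown $\lambda(x)$ occurs only in the constraints of row $x$ and of column $\bar x$ of $M$. By coherence, these are the same constraints. Visit each $x\in\mathbb V$ once, and raise $\lambda(x)$ to the largest value they allow:

$$b_x\wedge\min_{v\ne\bar x}\big(M_{xv}-\lambda(\bar v)\big).$$

This value is finite because of the term $v=x$, and it is an integer in the integral case. Let $\rho\in\gamma_{low}(M)=\gamma_{low}(B)$ be the result. We show that $\rho$ is regular.

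Call a cell *active* if its constraint holds with equality. The visit of $x$ makes a cell in row $x$ of $M$ active, and later increases keep it active. So every row of $M$, and by coherence every column, has an active cell for $\rho$.

The same holds for $B$. Indeed, if $(u,v)$ is active in $M$ but not in $B$, then $\rho(u)+\rho(\bar v)=b_u+b_{\bar v}$. This forces $\rho(u)=b_u$ and $\rho(\bar v)=b_{\bar v}$, so $(u,\bar u)$ and $(\bar v,v)$ are active in $B$.

Given $x$, choose active cells $(u,x)$ and $(x,v)$ of $B$. By (1),

$$\rho(u)+\rho(\bar x)+\rho(x)+\rho(\bar v)=B_{ux}+B_{xv}\ \ge\ M_{uv}\ \ge\ \rho(u)+\rho(\bar v).$$

Hence $0\le\rho(x)+\rho(\bar x)\le B_{xx}=0$. ∎

**Example 2.5.** Let $B$ be the coherent DBM with zero diagonal that records $x\le1$, $y\le1$, $z\le0$ and $x+y\le1$. It is weakly closed. It is not strongly closed, since it has no entry for $x+z\le1$. Start from the constant $\lambda=-5$ and visit $x,y,z,\bar x,\bar y,\bar z$ in this order. The values obtained are $1,0,0,-1,0,0$, which form a regular environment.

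### 2.3 Best Abstractions

To show that a bound is optimal, we now only need to choose two numbers, pad, and raise.

**Theorem 2.6.** *For a DBM $B$ with zero diagonal, the following are equivalent:*

1. *$B$ is weakly closed;*
2. *$\gamma(B)\ne\emptyset$ and $\mathcal S(B)=\alpha(\gamma(B))$;*
3. *$\mathcal S(B)$ is strongly closed.*

*If they hold and $B$ is integral, then also $\gamma^{\mathbb Z}(B)\neq\emptyset$ and $\mathcal S(B)=\alpha(\gamma^{\mathbb Z}(B))$.*

*Proof.* Let $M=\mathcal S(B)$. We have seen that 2 implies 3. Statement 3 implies 1, because $M_{uw}\le M_{uv}+M_{vw}\le B_{uv}+B_{vw}$.

Assume 1. Padding the empty function and raising it shows that $\gamma(B)\ne\emptyset$. Since $\gamma(B)=\gamma(M)$, we have $\alpha(\gamma(B))\le M$.

Conversely, fix $u,v$ and a real $c\le M_{uv}$. As $c\le b_u+b_{\bar v}$, we can choose $\lambda(u)\le b_u$ and $\lambda(\bar v)\le b_{\bar v}$ with sum $c$, taking both equal to $c/2$ if $u=\bar v$. The only other constraints of $M$ on $\{u,\bar v\}$ are $c\le M_{uv}$ and $c\le M_{\bar v\bar u}$, which hold by coherence. Padding and raising gives $\rho\in\gamma(B)$ with $\rho(u)-\rho(v)=\rho(u)+\rho(\bar v)\ge c$. This proves 2.

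If $B$ is integral, take $c=M_{uv}$ when this is finite, and arbitrarily large even integers $c$ otherwise. Then $c$ is even when $u=\bar v$, so all the choices above can be made in $\mathbb Z$. ∎

The equivalence of 1 and 3 shows that the two definitions of weak closedness in [7] agree. For a strongly closed $B$, statement 2 is Miné's canonicity theorem. For a closed coherent $B$, statement 3 is the strengthening theorem of Bagnara et al.

## 3 Operations on Weakly Closed Matrices

For each operation, we recall its definition from [7], in lighter notation, and prove the corresponding theorem.

### 3.1 Comparison

**Definition 3.1.** We write $A\le_{weak}B$ if, whenever $B_{uv}$ is finite, $A_{uv}\le B_{uv}$ or $a_u+a_{\bar v}\le B_{uv}$.

**Theorem 3.2.** *Let $A$ be weakly closed and let $B$ be any DBM. Then $\gamma(A)\subseteq\gamma(B)$ if and only if $A\le_{weak}B$.*

*Proof.* The first condition means $\alpha(\gamma(A))\le B$, and the second means $\mathcal S(A)\le B$. They agree by Theorem 2.6. ∎

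### 3.2 Forgetting Variables

**Definition 3.3.** Fix $x\in\mathbb V$ and let $U=\mathbb V\setminus\{x,\bar x\}$. For a set $X$ of regular environments, $\mathcal F(X)$ is the set of regular environments that agree on $U$ with some element of $X$. The DBM $F(B)$ equals $B$ on $U\times U$. Its other entries are $0$ on the diagonal and $+\infty$ elsewhere.

**Theorem 3.4.** *Let $B$ be weakly closed. Then:*

1. $\mathcal S(F(B))=F(\mathcal S(B))$;
2. $\mathcal F(\gamma(B))=\gamma(F(B))$;
3. *$F(B)$ is weakly closed.*

*Proof.* 1. On $U\times U$, both sides equal $\mathcal S(B)$. On the other cells $F(B)^{1/2}$ is infinite, so both sides equal $F(B)$.

2. A regular $\rho$ lies in $\gamma(F(B))$ exactly when it satisfies the constraints of $B$ on $U$. This gives the inclusion from left to right. Conversely, restrict such a $\rho$ to $U$, pad it, and raise it to some $\rho'\in\gamma(B)$. For $u\in U$ we have both $\rho'(u)\ge\rho(u)$ and $\rho'(\bar u)\ge\rho(\bar u)$. By regularity, $\rho'=\rho$ on $U$.

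3. We have $F(\alpha(X))=\alpha(\mathcal F(X))$ for non-empty $X$, because a difference that depends on the value of $x$ is unbounded above on $\mathcal F(X)$. By part 1 and Theorem 2.6, $\mathcal S(F(B))=\alpha(\mathcal F(\gamma(B)))$, which is strongly closed. The diagonal of $F(B)$ is zero, so Theorem 2.6 applies. ∎

### 3.3 Join

The classical join of two strongly closed matrices is their pointwise maximum. The sparse join is computed in two steps.

**Definition 3.5.** Given $A$ and $B$, first put

$$J^0_{uv}=\begin{cases}
A_{uv}&\text{if }A_{uv}=B_{uv},\\
B_{uv}&\text{if }A_{uv}<B_{uv}\le B^{1/2}_{uv},\\
A_{uv}\vee B^{1/2}_{uv}&\text{if }A_{uv}<B_{uv}\text{ and }B^{1/2}_{uv}<B_{uv},
\end{cases}$$

with the roles of $A$ and $B$ exchanged if $A_{uv}>B_{uv}$. Call $(u,v)$ *crossing* if $a_u<b_u$ and $a_{\bar v}>b_{\bar v}$, or if $a_u>b_u$ and $a_{\bar v}<b_{\bar v}$. Let $G=A^{1/2}\vee B^{1/2}$. The *weak join* $J$ equals $J^0\wedge G$ on crossing cells, and $J^0$ on the others.

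**Theorem 3.6.** *Let $A$ and $B$ be weakly closed, with weak join $J$. Then:*

1. $\mathcal S(J)=\mathcal S(A)\vee\mathcal S(B)$;
2. $\gamma(J)=\gamma(\alpha(\gamma(A)\cup\gamma(B)))$;
3. *$J$ is weakly closed.*

*Proof.* On a cell where $A\le B$, all three cases of the definition say that $J^0=B\wedge(A\vee B^{1/2})$. By symmetry, on every cell,

$$J^0=(A\vee B)\wedge(A\vee B^{1/2})\wedge(A^{1/2}\vee B).$$

The distributive law therefore gives

$$\mathcal S(A)\vee\mathcal S(B)=(A\wedge A^{1/2})\vee(B\wedge B^{1/2})=J^0\wedge G .$$

A unary cell is never crossing, and on it $A^{1/2}=A$ and $B^{1/2}=B$. Hence $j_u=a_u\vee b_u$, and

$$J^{1/2}_{uv}=(a_u\vee b_u)+(a_{\bar v}\vee b_{\bar v})\ \ge\ G_{uv}.$$

Equality holds on non-crossing cells, where the same operand attains both maxima. On both kinds of cell, then, $J\wedge J^{1/2}=J^0\wedge G$. This proves part 1.

By Theorem 2.6, it follows that $\mathcal S(J)=\alpha(\gamma(A))\vee\alpha(\gamma(B))=\alpha(\gamma(A)\cup\gamma(B))$. Applying $\gamma$ gives part 2. Finally, $\mathcal S(J)$ is strongly closed and $0=\mathcal S(J)_{uu}\le J_{uu}\le J^0_{uu}=0$, which gives part 3. ∎

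### 3.4 Assuming Constraints

Fix $C\in\mathbb R$ and $x,y\in\mathbb V$. The statement in [7] takes $x$ and $y$ positive, but the proof allows any signs.

**Definition 3.7.** For a set $X$ of environments, let $\mathcal A(X)=\{\rho\in X\mid\rho(x)-\rho(y)\le C\}$. For a DBM $N$ and $p,q\in\mathbb V$, let

$$P_{pq}(N)_{uv}=N_{uv}\wedge(N_{up}+C+N_{qv}).$$

The sparse operator is $W(N)=P_{\bar y\bar x}(P_{xy}(N))$. The classical operator is $\mathcal S\circ W$.

**Theorem 3.8.** *Let $B$ be weakly closed, and consider the condition*

$$0\le C+b_y+b_{\bar x}.\tag{2}$$

1. *If (2) holds, then $\mathcal S(W(B))=\mathcal S(W(\mathcal S(B)))$.*
2. $\gamma(W(B))=\mathcal A(\gamma(B))$.
3. *The following are equivalent:*
   - *(a) $\mathcal A(\gamma(B))\ne\emptyset$;*
   - *(b) $0\le W(B)_{xx}$;*
   - *(c) $0\le C+B_{yx}$, and (2) holds;*
   - *(d) $W(B)$ is weakly closed.*

*Proof.* Write $M=\mathcal S(B)$ and $D=W(B)$.

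**Part 1.** Let $N$ be $B$ or $M$, which have the same unary cells. Unfolding the definition expresses $W(N)_{uv}$ as a minimum of six terms. One of them is $N_{ux}+C+2(C+b_y+b_{\bar x})+N_{yv}$, which is redundant by (2). The remaining five are those of the incremental closure formula of [3]:

$$W(N)_{uv}=N_{uv}\wedge\min_{(p,k,q)\in K}\big(N_{up}+k+N_{qv}\big),\tag{3}$$

where $K$ consists of the four triples

$$(x,\,C,\,y),\qquad(x,\,2C+2b_y,\,\bar x),\qquad(\bar y,\,C,\,\bar x),\qquad(\bar y,\,2C+2b_{\bar x},\,y).$$

The set $K$ is stable under the *mirror* map $(p,k,q)\mapsto(\bar q,k,\bar p)$. In particular, $W(M)$ is coherent.

We claim that

$$d_u\le M_{up}+k+b_q\qquad\text{for all }u\text{ and all }(p,k,q)\in K.\tag{4}$$

Replacing $(x,y)$ by $(\bar y,\bar x)$ changes neither $K$ nor (2), so it suffices to treat the first two triples. For these, $k+b_q\ge C+b_y$ by (2), so we only need $d_u\le M_{ux}+C+b_y$. If $M_{ux}=b_u+b_{\bar x}$, this follows from (2) and $d_u\le b_u$. Otherwise $M_{ux}=M_{\bar x\bar u}<b_u+b_{\bar x}$, so $B_{ux}=B_{\bar x\bar u}=M_{ux}$. The second triple in (3) then gives

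$$2d_u=D_{u\bar u}\le B_{ux}+2C+2b_y+B_{\bar x\bar u}=2(M_{ux}+C+b_y),$$

which proves (4). This doubling step is also used in [1, Lemma 4].

Next, every term of $W(M)_{uv}$ in (3) is at least $\mathcal S(D)_{uv}$. For the term $M_{uv}$, this follows from $D\le B$. Consider a term $M_{up}+k+M_{qv}$.

- If $M_{qv}=b_q+b_{\bar v}$, it is at least $d_u+b_{\bar v}\ge d_u+d_{\bar v}$, by (4).
- If $M_{up}=b_u+b_{\bar p}$, it equals $b_u+(M_{\bar v\bar q}+k+b_{\bar p})\ge d_u+d_{\bar v}$, by (4) for the mirror triple.
- Otherwise it equals $B_{up}+k+B_{qv}\ge D_{uv}$.

Thus $\mathcal S(D)\le W(M)\le D$, where the second inequality comes from $M\le B$. Applying the monotone and idempotent operator $\mathcal S$ proves part 1.

**Part 2.** If the diagonal of $N$ is non-positive, then $\gamma(P_{xy}(N))=\mathcal A(\gamma(N))$. Indeed, each new bound is the sum of two bounds of $N$ and the assumed constraint. Conversely, $P_{xy}(N)\le N$ and $P_{xy}(N)_{xy}\le C$. The diagonal stays non-positive, so the same argument applies to the second update $P_{\bar y\bar x}$. On regular environments, that update assumes the same constraint again.

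**Part 3.** Statement (d) implies (a) by Theorem 2.6 and part 2. Statement (a) implies (b), because any $\rho\in\gamma(D)$ gives $0=\rho(x)-\rho(x)\le D_{xx}$. Statement (b) implies (c), because, with $B'=P_{xy}(B)$,

$$D_{xx}\le B'_{xx}\le C+B_{yx},\qquad D_{xx}\le B'_{x\bar y}+C+B'_{\bar xx}\le 2(C+b_y+b_{\bar x}).$$

For the last implication, we use the standard fact that $P_{pq}(N)$ is closed if $N$ is closed and $0\le C+N_{qp}$. To check it, note that $N_{vp}+C+N_{qv}\ge C+N_{qp}\ge0$ for all $v$, so the diagonal remains zero. Moreover, $P_{pq}(N)_{uv}+P_{pq}(N)_{vw}$ is the least of four sums. The sum without $C$ is at least $N_{uw}$. The other three are at least $N_{up}+C+N_{qw}$: by the triangle inequality if $C$ occurs once, and by $N_{vp}+C+N_{qv}\ge0$ if it occurs twice.

Now assume (c), which says that $0\le C+M_{yx}$. By Theorem 2.6, $M$ is closed, and hence so is $M'=P_{xy}(M)$. Since

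$$C+M'_{\bar x\bar y}=(C+M_{yx})\wedge2(C+b_y+b_{\bar x})\ge0,$$

the matrix $W(M)=P_{\bar y\bar x}(M')$ is closed too. It is coherent by (3), hence weakly closed. By part 1 and Theorem 2.6, $\mathcal S(D)=\mathcal S(W(M))$ is strongly closed. Finally $0=\mathcal S(D)_{uu}\le D_{uu}\le B_{uu}=0$, which gives (d). ∎

### 3.5 Tightening

When all variables range over the integers, their bounds can be rounded down.

**Definition 3.9.** Let $B$ have entries in $\mathbb Z\cup\{+\infty\}$. Its *tightening* $T$ is obtained by subtracting $1$ from each odd unary entry. Thus $t_u=\lfloor b_u\rfloor$, with $\lfloor+\infty\rfloor=+\infty$. A DBM is *weakly tightly closed* if it is weakly closed and integral.

**Theorem 3.10.** *Let $B$ be weakly closed, with entries in $\mathbb Z\cup\{+\infty\}$, and let $T$ be its tightening. If $0\le t_u+t_{\bar u}$ for all $u$, then $T$ is weakly tightly closed, $\gamma^{\mathbb Z}(B)\ne\emptyset$, and $\mathcal S(T)=\alpha(\gamma^{\mathbb Z}(B))$. Otherwise $\gamma^{\mathbb Z}(B)=\emptyset$.*

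*Proof.* Clearly $\gamma^{\mathbb Z}(T)=\gamma^{\mathbb Z}(B)$, and this set is empty if some $t_u+t_{\bar u}$ is negative. Suppose that none is. The matrix $T$ is integral and has zero diagonal. The formula

$$\mathcal S(T)_{uw}=\mathcal S(B)_{uw}\wedge(t_u+t_{\bar w})$$

shows that $\mathcal S(T)$ is coherent. We check (1) for $T$.

Every $\rho\in\gamma(B)$ satisfies $\rho(u)\le B_{uv}+\rho(v)$ and $\rho(\bar v)\le B_{uv}+\rho(\bar u)$. By Theorem 2.6, $b_u=\sup_{\rho\in\gamma(B)}\rho(u)$. Taking suprema and then integer parts yields

$$t_u\le T_{uv}+t_v,\qquad t_{\bar v}\le T_{uv}+t_{\bar u}\tag{5}$$

on non-unary cells. On unary cells, (5) follows from $0\le t_u+t_{\bar u}$.

Now consider $T_{uv}+T_{vw}$. If $w=\bar v$, it equals $(T_{uv}+t_v)+t_{\bar w}$. If $u=\bar v$, it equals $t_u+(T_{vw}+t_{\bar v})$. In both cases it is at least $t_u+t_{\bar w}$, by (5). Otherwise it equals $B_{uv}+B_{vw}\ge\mathcal S(B)_{uw}$.

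So $T$ is weakly closed. The remaining claims are the integral case of Theorem 2.6, applied to $T$. ∎

For a closed coherent $B$, this gives the correctness of the tight closure algorithm of [1], including its emptiness test.

## 4 Conclusion

We have derived Jourdan's five precision theorems directly from the definitions. The algorithms are unchanged, and so are their cost and their sparsity.

The proof also explains what weak closedness provides. By Lemma 2.4, the lower environments of a weakly closed matrix are exactly the functions that lie below a point of its octagon. Strengthening does not alter this set. A weakly closed matrix therefore already supplies the points that witness the optimality of bounds and the exactness of projections.
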